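# Conditions on the Mutation Distribution for Linear Runtime of the (1+1) ES with the 1/5-Rule on Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jägersküpper (2002) proved that the (1+1) evolution strategy with Gauss-mutations and the 1/5-rule needs $\Theta(tn)$ expected steps to halve the distance from the optimum of Sphere in $\mathbb R^n$ a polynomial number $t$ of times, given a suitable initial scaling factor. We keep the function and the rule and let the mutation distribution vary.

For large $n$ and a suitable initial scaling factor, the bound $O(tn)$ is proved for all $t\ge1$ under three conditions on the direction and length of a mutation. These require no density, no symmetry and no independence of the coordinates. A matching lower bound holds on average over the starting direction.

For almost surely nonzero isotropic mutations, the bound holds if and only if the length satisfies a condition at its 2/5-quantile. For i.i.d. symmetric coordinates with an atom of mass less than 3/5 at zero (or none), it holds if and only if the variance is finite. For i.i.d. centered atomless coordinates of finite variance, it holds if the half-space depth exceeds 1/5 and fails if the depth is below 1/5. It holds for all centered log-concave mutations with identity covariance.

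## 1 Introduction

A randomized search heuristic for $\mathbb R^n$ has to choose a distribution for its mutations and a mechanism for scaling them. Runtime analyses have dealt with many objective functions, but almost always with the normal distribution. This paper asks which properties of the distribution are needed for Rechenberg's (1973) 1/5-rule to give a runtime linear in the dimension.

We consider the (1+1) evolution strategy ((1+1) ES) on $\mathrm{Sphere}(x)=|x|^2$, where $|\cdot|$ is the Euclidean norm. For each $n$, a random vector $X\in\mathbb R^n$ is given.

**Initialization.** Set the search point $c:=a\neq0$ and the scaling factor $s:=s_1>0$.

**Evolution loop.**

1. Draw a fresh copy of $X$ and set $m:=sX$.
2. If $|c+m|\le|c|$, set $c:=c+m$.

One pass through the loop is a *step*, and it is a *success* if the mutant is accepted. The run is divided into *phases* of $n$ steps. After a phase with at least $n/5$ successes, $s$ is doubled. After any other phase, $s$ is halved. The *runtime* $T_t$ is the number of steps until $|c|\le2^{-t}|a|$.

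For this algorithm with standard normal $X$, Jägersküpper (2002, Theorem 3) showed $\mathsf E[T_t]=\Theta(tn)$ when $|a|/s_1=\Theta(n)$ and $t\in\mathrm{poly}(n)$. His lower bound covers all isotropic mutations, whereas his upper bound covers only Gauss-mutations.

Later work mostly updates $s$ after every step. For that variant, Akimoto, Auger, and Glasmachers (2018) treated all $t$ and all $s_1$. Auger and Hansen (2013) proved linear convergence on positively homogeneous functions. Morinaga et al. (2022) obtained rates on smooth strongly convex functions, and He (2026) on smooth nonconvex and Polyak–Łojasiewicz functions. All of these results assume Gauss-mutations.

Less is known about other distributions. Jiang, Qian, and Tang (2018) proved a polynomial bound on Sphere for a uniform mutation operator with a 1/5-rule. Rudolph (1998) studied local convergence rates for independent coordinates with finite fourth moments, and Rudolph (1997) found independent Cauchy coordinates to be slower. These two analyses do not follow an adaptation rule through a run. De Nobel et al. (2025) observed in experiments that the 1/5-rule performs similarly for several laws of finite variance and worse for the Cauchy law. Gratton et al. (2015) allow general random directions in direct search, under a condition resembling (A3) below. Their method, however, accepts a step only after a sufficient decrease.

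The lack of such a test is the main difficulty here. Let $X$ be uniform on $\{-1,1\}^n$, let $c=e_1$, and let $s=2/n$. Then half of all mutations succeed and none of them gains anything. We show that such ties cannot persist, because accepting one moves the search point in a way that breaks the others.

**Definition 1.** Write $X=RV$, where $R=|X|/\sqrt n$ and $V=\sqrt n\,X/|X|$, with $V=0$ if $X=0$. The mutation is *isotropic* if $V$ is uniform on the sphere of radius $\sqrt n$ and independent of $R$.

**Definition 2.** The mutations are *admissible* if the following conditions hold. In (A2) and (A3), $\delta>0$ is a constant, $n$ is sufficiently large, and $v$ is an arbitrary unit vector.

- **(A1)** The variables $\langle v,V\rangle^2$, over all $n$ and all unit vectors $v$, are uniformly integrable.
- **(A2)** $\mathsf P\{\langle v,V\rangle\ge0,\ R<\delta\}\le 1/5-\delta$.
- **(A3)** $\mathsf P\{\langle v,V\rangle\ge\delta,\ R\le1/\delta\}\ge 1/5+\delta$.

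Condition (A1) says that no direction is strongly preferred. By (A2), very short mutations cannot reach the success frequency 1/5 on their own. By (A3), mutations of bounded length can reach it, whichever way the optimum lies.

Our main result is that admissible mutations satisfy
$$\mathsf E[T_t]=O\bigl(n\,(t+|\log_2(s_1n/|a|)|)\bigr)$$
for all large $n$, all $t\ge1$ and every start. Constants may depend on the family of mutation distributions, but not on $n$, $t$, $a$ or $s_1$. All results concern Sphere and the rule stated above, and we do not determine leading constants.

Sections 2 and 3 treat a single step. Section 4 bounds the number of ties in a phase, and Section 5 derives the runtime. Section 6 applies the result to isotropic, factorizing and log-concave mutations, and gives the converse statements. The proofs for that section are in the appendices.

## 2 General mutations and Sphere

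Put $\rho:=sRn$, so that $m=\rho V/n$. Expanding the square gives
$$n\bigl(|c|^2-|c+m|^2\bigr)=H(c):=-2\rho\langle c,V\rangle-\rho^2. \tag{1}$$
Consequently,
$$\text{the step is a success}\iff \rho\le-2\langle c,V\rangle. \tag{2}$$
This includes the case $X=0$. Let $u$ be the displacement of the search point, so $u=m$ after a success and $u=0$ otherwise.

**Lemma 1.** *Assume (A1), and let $\Lambda:=\sup_{n,v}\mathsf E[\langle v,V\rangle^2]$, where $v$ ranges over unit vectors. If $|c|\le1$, then for every $s>0$ and $x>0$,*
$$\mathsf P\{\text{success},\ \rho>x\}\le4\Lambda/x^2,\qquad |\mathsf E[u]|\le2\Lambda/n.$$

*Proof.* The first bound follows from (2) and Markov's inequality. For a unit vector $v$, (2) gives $|\langle v,u\rangle|\le2|\langle c,V\rangle|\,|\langle v,V\rangle|/n$. The Cauchy–Schwarz inequality yields the second bound. □

We use the Azuma–Hoeffding inequality in the following form. Suppose each of $n$ successive events has conditional probability at most $p$, given the past. Then at least $(p+x)n$ of them occur with probability at most $e^{-2x^2n}$. The corresponding bound holds for the lower tail. If the assumption is known only up to a stopping time, we replace the later events by independent trials.

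## 3 Estimating a step's success probability

Call $\sigma:=sn/|c|$ the *normalized scaling factor*. Call a mutation *short* if $R<\delta$ and *long* otherwise. Set $\theta:=2\delta^2$.

**Lemma 2.** *Let the mutations be admissible and $n$ be large.*

*(a) Every step is a short success with probability at most $1/5-\delta$.*

*(b) If $\sigma\le\theta$, the step is a success with probability at least $1/5+\delta$, and a long success with probability at least $2\delta$.*

*Proof.* Let $v=-c/|c|$. By (2), a success occurs exactly when $\sigma R\le2\langle v,V\rangle$. This implies $\langle v,V\rangle\ge0$, so (a) follows from (A2). If $c=0$, only $X=0$ succeeds, and (A2) applies with any $v$.

For $\sigma\le\theta$, the event in (A3) implies $\sigma R\le2\delta\le2\langle v,V\rangle$. This proves the first part of (b). Subtracting the bound in (a) proves the second. □

## 4 Successes and gain in one phase

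As the example in the introduction shows, a large success probability need not give any gain in a single step. Over a whole phase it does.

To prove this, we fix an independent test mutation and watch the gain it *would* produce as the search point moves. This quantity has small drift. If ties are likely, it also fluctuates substantially, and so it cannot stay long in a narrow interval. We measure the time spent there with a convex function, as in Tanaka's formula for local times (see Revuz and Yor (1999), Chapter VI).

**Lemma 3.** *Assume (A1). For all $\rho_0,\varepsilon>0$ there are $C$ and $n_0$ with the following property. Let $n\ge n_0$, and consider a phase with any scaling factor and with search points $c_0\ne0,c_1,\dots,c_n$. The number $N$ of successes with $\rho\ge\rho_0|c_0|$ satisfies*
$$\mathsf E[N]\le\varepsilon n+Cn\,\mathsf E\bigl[1-|c_n|^2/|c_0|^2\bigr].$$

*Proof.* By scaling, assume $|c_0|=1$. Then $|c_k|\le1$ for all $k$. Choose $\rho_1\ge\rho_0$ with $4\Lambda/\rho_1^2\le\varepsilon/2$. A constant $\eta\in(0,1]$ will be fixed at the end.

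Call a mutation a *tie at $c$* if $\rho_0\le\rho\le\rho_1$ and $0\le H(c)\le\eta$. Let $\tau(c)$ be the probability of a tie at $c$.

Each success counted by $N$ either has $\rho>\rho_1$, is a tie, or decreases $|c|^2$ by more than $\eta/n$. Lemma 1 therefore gives
$$\mathsf E[N]\le\frac{\varepsilon n}2+\sum_{k=0}^{n-1}\mathsf E[\tau(c_k)]+\frac n\eta\,\mathsf E[1-|c_n|^2]. \tag{3}$$
It remains to bound the sum by $\varepsilon n/2$.

*The test function.* Let $\psi$ be the convex $C^1$ function that vanishes on $(-\infty,-\eta]$, has $\psi''=1/(3\eta)$ on $(-\eta,2\eta)$, and has slope 1 on $[2\eta,\infty)$. Then $0\le\psi'\le1$, and for all real $y,h$,
$$\psi(y+h)-\psi(y)\ge\psi'(y)h+\frac{h^2}{6\eta}\,\mathbf 1\{0\le y\le\eta,\ |h|\le\eta\}. \tag{4}$$

Let $(\tilde\rho,\tilde V)$ be an independent copy of $(\rho,V)$, and define $\tilde H(c)$ from it as in (1). Put
$$\Psi(c):=\mathsf E\bigl[\psi(\tilde H(c))\,\mathbf 1\{\rho_0\le\tilde\rho\le\rho_1\}\bigr].$$
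Since $\psi(y)\le\max\{0,y+\eta\}$, we have
$$0\le\Psi(c)\le2\rho_1\sqrt\Lambda+1\qquad\text{for }|c|\le1. \tag{5}$$

Consider one step from $c$, with displacement $u$. It changes $\tilde H$ by $h=-2\tilde\rho\langle u,\tilde V\rangle$. We apply (4) with $y=\tilde H(c)$ and estimate the two terms separately.

*The linear term.* The displacement is independent of the test mutation, so we may first average over $u$. By Lemma 1, the contribution to $\mathsf E[\Psi(c+u)]-\Psi(c)$ has absolute value at most
$$2\rho_1\sqrt\Lambda\,|\mathsf E[u]|\le4\rho_1\Lambda^{3/2}/n.$$

*The quadratic term.* This term is nonnegative. We restrict it to the event $A\cap\tilde A$ that both the actual mutation and the test mutation are ties at $c$. On this event the actual mutation is accepted, so $h=-2\rho\tilde\rho\langle V,\tilde V\rangle/n$. Hence
$$h^2\ge4\rho_0^4\langle V,\tilde V\rangle^2/n^2,$$
and $|h|\le\eta$ whenever $|\langle V,\tilde V\rangle|\le\eta n/(2\rho_1^2)$.

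The symmetric matrix $\Sigma:=\mathsf E[VV^{\mathsf T}\mathbf 1_A]$ has trace $n\tau(c)$. By independence and the Cauchy–Schwarz inequality for its eigenvalues,
$$\mathsf E\bigl[\langle V,\tilde V\rangle^2;\,A\cap\tilde A\bigr]=\operatorname{tr}(\Sigma^2)\ge\frac{(\operatorname{tr}\Sigma)^2}{n}=n\,\tau(c)^2.$$
Conditioning on $\tilde V$ shows that the values $|\langle V,\tilde V\rangle|>\eta n/(2\rho_1^2)$ contribute at most $n\lambda_n$ to this expectation, where
$$\lambda_n:=\sup_{|v|=1}\mathsf E\bigl[\langle v,V\rangle^2;\ |\langle v,V\rangle|>\eta\sqrt n/(2\rho_1^2)\bigr].$$
For fixed $\eta$, (A1) gives $\lambda_n\to0$.

*Summation.* Combining the two terms,
$$\mathsf E[\Psi(c+u)]-\Psi(c)\ge\frac{2\rho_0^4}{3\eta n}\bigl(\tau(c)^2-\lambda_n\bigr)-\frac{4\rho_1\Lambda^{3/2}}n.$$
Sum this over the $n$ steps of the phase and use (5). With $B:=2\rho_1\sqrt\Lambda+1+4\rho_1\Lambda^{3/2}$, which does not depend on $\eta$, we obtain
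$$\frac1n\sum_{k=0}^{n-1}\mathsf E[\tau(c_k)^2]\le\frac{3\eta B}{2\rho_0^4}+\lambda_n.$$
Choose first $\eta$ and then $n_0$ so that the right side is at most $\varepsilon^2/4$. By Cauchy–Schwarz, the sum in (3) is at most $\varepsilon n/2$. The lemma follows with $C=1/\eta$. □

## 5 Expected runtime

We begin with the lower bound, which needs no assumption on the mutation. It is an instance of the counting argument of Teytaud and Gelly (2006).

**Theorem 1.** *Let $X$ be arbitrary, $n\ge2$ and $t\ge1$. Fix $s_1$ and $|a|$, and let the direction of $a$ be uniformly random. Then $\mathsf E[T_t]\ge t(n-1)/2$.*

*Proof.* Assume $|a|=1$, and fix the first $N$ copies of $X$. The total displacement after $N$ steps is determined by the pattern of successes. It therefore belongs to a set of at most $2^N$ vectors $p$ that does not depend on $a$.

Let $r=2^{-t}$. For each $p$, the unit vectors $a$ with $|a+p|\le r$ lie in a cap of angular radius $\arcsin r$. The relative area of this cap is
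$$\frac{\int_0^{\arcsin r}(\sin\beta)^{n-2}\,d\beta}{\int_0^\pi(\sin\beta)^{n-2}\,d\beta}\le\frac{r^{n-1}}2.$$
To see the inequality, substitute $\sin\beta=r\sin\gamma$ and note that $d\beta\le r\,d\gamma$. Thus $\mathsf P\{T_t\le N\}\le2^{N-t(n-1)}/2$. Take $N=\lfloor t(n-1)\rfloor$. □

For the upper bound we use the absolute logarithm of the normalized scaling factor as a potential. Related potentials are used by Akimoto, Auger, and Glasmachers (2018) and by He (2026).

**Theorem 2.** *For admissible mutations there are $C$ and $n_0$ such that, for all $n\ge n_0$, $t\ge1$, $a\ne0$ and $s_1>0$,*
$$\mathsf E[T_t]\le Cn\Bigl(t+\Bigl|\log_2\frac{s_1n}{|a|}\Bigr|\Bigr).$$

*Proof.* Let $s_i$ and $d_i$ be the scaling factor and the distance at the start of phase $i$. Let $I$ be the phase in which the target distance is reached, with $I=\infty$ if there is none. Define
$$\bar d_i:=\max\{d_i,2^{-t}|a|\},\qquad z_i:=\log_2\frac{4s_in}{\theta\bar d_i},\qquad g_i:=\log_2\frac{\bar d_i}{\bar d_{i+1}}.$$
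Then $z_{i+1}=z_i\pm1+g_i$, with the plus sign when $s$ is doubled. Further, put
$$\Delta_i:=\min\{1,\log_2(d_i/d_{i+1})\},\qquad h_i:=g_i+\mathbf 1\{I=i\}.$$
For $i\le I$, both $g_i$ and $\Delta_i$ are at most $h_i$. Moreover, $\sum_{i\le I}h_i\le t+1$.

Condition on the history before a phase $i\le I$. We claim that, for a constant $C'$,
$$\mathsf E\bigl[|z_{i+1}|-|z_i|\bigr]\le-\tfrac12+C'\,\mathsf E[h_i]. \tag{6}$$

Let $N_i$ count the long successes of the phase. If $z_i\ge-1$, the phase starts with $\sigma\ge\theta/8$, so every long mutation has $\rho\ge(\theta\delta/8)d_i$. Also, $1-d_{i+1}^2/d_i^2\le2\Delta_i$. Lemma 3 with $\varepsilon=\delta/10$ thus provides a constant $C_1$ such that
$$\mathsf E[N_i]\le\delta n/10+C_1n\,\mathsf E[\Delta_i]\qquad\text{if }z_i\ge-1. \tag{7}$$
If $z_i<1$, then $\sigma\le\theta$ holds until the distance has been halved within the phase. Lemma 2(b) applies up to that time.

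*Case $z_i\ge1$.* Doubling requires at least $(1/5-\delta/2)n$ short successes, or $N_i\ge\delta n/2$. By Lemma 2(a), the first event has probability at most $e^{-\delta^2n/2}\le1/20$ for large $n$. By (7) and Markov's inequality, the second has probability at most $1/5+2C_1\mathsf E[\Delta_i]/\delta$. Here $|z_{i+1}|-|z_i|=\pm1+g_i$, so (6) holds with $C'\ge4C_1/\delta+1$.

*Case $z_i\le-1$.* By Lemma 2(b), the scaling factor is halved with probability at most
$$\mathsf P\{\Delta_i=1\}+e^{-2\delta^2n}\le\mathsf E[\Delta_i]+1/4.$$
The increase of $|z|$ is at most $1+g_i$ after halving, and at most $-1+g_i$ after doubling. So (6) holds with $C'\ge3$.

*Case $|z_i|<1$.* Lemma 2(b) gives
$$\mathsf E[N_i]\ge2\delta n\,\mathsf P\{\Delta_i<1\}\ge2\delta n\,(1-\mathsf E[\Delta_i]).$$
Comparison with (7) yields $\mathsf E[h_i]\ge\mathsf E[\Delta_i]\ge\gamma:=\delta/(C_1+2\delta)$. The increase of $|z|$ is at most $1+g_i$, so (6) holds with $C'\ge1+3/(2\gamma)$.

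Now sum (6) over the phases $i\le\min\{I,M\}$, for a finite $M$. Since $|z|\ge0$,
$$\tfrac12\,\mathsf E[\min\{I,M\}]\le|z_1|+C'(t+1).$$
Let $M\to\infty$, and use $T_t\le nI$ and $|z_1|\le|\log_2(s_1n/|a|)|+|\log_2(4/\theta)|$. □

The two bounds combine to give the main result.

**Theorem 3.** *Let the mutations be admissible, and let $|a|/s_1=\Theta(n)$. Uniformly in $t\ge1$, the expected runtime is $\Theta(tn)$, both for the worst direction of $a$ and on average over its direction. For admissible isotropic mutations, it is $\Theta(tn)$ for every direction.*

*Proof.* Apply Theorems 1 and 2. In the isotropic case, the distribution of $T_t$ does not depend on the direction of $a$. □

Condition (A1) cannot be omitted from Theorem 2. With probability $0.55$, let $X$ be uniform on the sphere of radius $\sqrt n$. Otherwise, let it be $\pm\sqrt n\,e_1$ with a fair sign. Then (A2) and (A3) hold.

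Start at $a=e_1$ with $s_1=2/\sqrt n$. Almost surely, the only successes at this scaling factor are jumps between $e_1$ and $-e_1$, which have probability $0.225$. At $2s_1$ there are no successes. The scaling factor therefore alternates between $s_1$ and $2s_1$ until a phase at $s_1$ has fewer than $n/5$ successes. Hence $\mathsf E[T_1]=e^{\Omega(n)}$.

## 6 Isotropic, factorizing and log-concave mutations

The admissibility claims in this section are proved in Appendix A.

First, we determine exactly which isotropic mutations allow the 1/5-rule to match Jägersküpper's lower bound. The distribution of the length may depend on $n$ in any way.

**Theorem 4.** *Let $X$ be isotropic with $R>0$ almost surely. Consider the following condition.*

**(Q)** *There are $\delta>0$ and numbers $r_n>0$ such that, for all large $n$,*
$$\mathsf P\{R<\delta r_n\}\le2/5-\delta,\qquad\mathsf P\{R\le r_n/\delta\}\ge2/5+\delta.$$

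*(a) If (Q) holds, then $X/r_n$ is admissible. Thus $\mathsf E[T_t]=\Theta(tn)$ for all $t\ge1$ whenever $|a|/s_1=\Theta(nr_n)$.*

*(b) If (Q) fails, then for every constant $K$ there are infinitely many $n$ with the following property: for every $a$ and $s_1$, we have $\mathsf E[T_t]\ge Ktn$ for all sufficiently large $t$.*

Part (b) is proved in Appendix B. Condition (Q) holds for Gauss-mutations, mutations of fixed length, uniform mutations in a ball, and spherical Cauchy mutations. It fails if $\log R$ is uniform on an interval whose length tends to infinity.

A mutation is *factorizing* if its coordinates are independent with a common law $\nu$ that does not depend on $n$.

**Theorem 5.** *Let the mutations be factorizing with a symmetric law $\nu$.*

*(a) If $\nu$ has finite variance and $\nu(\{0\})<3/5$, the mutations are admissible.*

*(b) If $\nu$ has infinite variance, then for every $K$, all $n\ge n_0(K)$ and every $s_1>0$, there is a unit vector $a$ with $\mathsf P\{T_1\le Kn\}\le1/2$.*

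Part (b) is proved in Appendix C. Suppose $\nu$ is symmetric with $\nu(\{0\})<3/5$. Then some choice of $s_1$ gives $\mathsf E[T_1]=O(n)$ uniformly over unit starting points if and only if the variance is finite. Part (a) covers random signs and every finite-variance law in the experiments of de Nobel et al. (2025).

Without symmetry, a second obstruction appears. For a factorizing mutation, define the *half-space depth*
$$D(\nu):=\inf_n\ \inf_{|v|=1}\mathsf P\{\langle v,X\rangle>0\}.$$

**Theorem 6.** *Let the mutations be factorizing with an atomless law $\nu$ of mean zero and finite variance.*

*(a) If $D(\nu)>1/5$, the mutations are admissible.*

*(b) If $D(\nu)<1/5$, there is a constant $\theta_0>0$ such that, for all large $n$, some unit vector $a$ satisfies $\mathsf P\{T_1=\infty\}\ge1/2$ for every $s_1\le\theta_0/n$.*

Part (b) is proved in Appendix D. Its mechanism, a collapse of the scaling factor, is familiar from Glasmachers (2020). We leave open the case $D(\nu)=1/5$, and also symmetric laws of finite variance with $\nu(\{0\})\ge3/5$.

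The last class allows the coordinates to be both dependent and asymmetric.

**Theorem 7.** *If $X$ is log-concave with mean zero and identity covariance for every $n$, then the mutations are admissible.*

This includes the uniform distribution on any convex body, after centering and normalizing the covariance. The rule succeeds here because its threshold $1/5$ is below Grünbaum's constant $1/e$.

## A Verifying admissibility

**Proof of Theorem 4(a).** For isotropic mutations, $\langle v,V\rangle$ is symmetric, has fourth moment at most 3, and has density at most 1 for $n\ge3$. The moment bound gives (A1).

Apply (A2) and (A3) to $X/r_n$, with a constant $\delta'\le\delta$. The probability in (A2) is at most $(2/5-\delta)/2$. The probability in (A3) is at least $(1/2-\delta')(2/5+\delta)$. Both conditions hold for small $\delta'$. □

For the other classes we use the following criterion.

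**Lemma 4.** *Suppose that the variables $\langle v,X\rangle^2$, over all $n$ and unit $v$, are uniformly integrable. Suppose also that there are constants $r,r',\delta'>0$ with*
$$\mathsf P\{R<r\}=o(1/n),\qquad\mathsf P\{R>r'\}=o(1),\qquad\mathsf P\{\langle v,X\rangle\ge\delta'\}\ge1/5+\delta',$$
*the last for all large $n$ and unit $v$. Then the mutations are admissible.*

*Proof.* We have
$$\langle v,V\rangle^2\le\langle v,X\rangle^2/r^2+n\mathbf 1\{R<r\}.$$
The last term is bounded for each $n$, and its mean tends to zero. This gives (A1). Any $\delta\le\min\{r,1/10\}$ satisfies (A2) for large $n$. Finally, $\langle v,X\rangle\ge\delta'$ and $R\le r'$ imply $\langle v,V\rangle\ge\delta'/r'$. So (A3) holds for $\delta\le\min\{\delta'/r',1/r',\delta'/2\}$. □

**Proof of Theorems 5(a) and 6(a).** In both cases $\nu$ is centered and nondegenerate, with finite variance.

Split each coordinate into a bounded centered part and a centered remainder of arbitrarily small variance. The bounded parts contribute to $\langle v,X\rangle$ a variable whose fourth moment is bounded uniformly in $n$ and $v$. The remainders contribute a variable of uniformly small $L^2$-norm. Hence the squares $\langle v,X\rangle^2$ are uniformly integrable.

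Except with probability $e^{-\Omega(n)}$, a fixed positive fraction of the coordinates exceed a fixed positive constant in absolute value. This supplies $r$. The law of large numbers supplies $r'$.

Let $\pi$ be the largest mass of an atom of $\nu$, with $\pi=0$ if there is none. We claim that
$$\limsup_{x\downarrow0}\ \sup_{n,\,|v|=1}\mathsf P\{|\langle v,X\rangle|\le x\}\le\pi. \tag{8}$$
Take any sequences $x_j\to0$ and $v_j$. After passing to a subsequence, one of two cases holds.

- If $\|v_j\|_\infty\to0$, Lindeberg's central limit theorem shows that the probabilities tend to zero.
- If $\|v_j\|_\infty\ge\kappa>0$, condition on all coordinates except one of largest weight. The probability is then at most $\sup_y\nu([y,y+2x_j/\kappa])$, which tends to $\pi$.

This proves (8).

In Theorem 5(a), $\pi<3/5$, because an atom away from zero has mass at most $1/2$. By symmetry and (8), $\mathsf P\{\langle v,X\rangle\ge x\}\ge(1-\pi)/2-o(1)$ uniformly as $x\downarrow0$. In Theorem 6(a), $\pi=0$, and the corresponding bound is $D(\nu)-o(1)$. Both limits exceed $1/5$, so Lemma 4 applies. □

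**Proof of Theorem 7.** Each $Y=\langle v,X\rangle$ is log-concave with mean 0 and variance 1. Such a variable has density at most 1, satisfies $\mathsf P\{Y\ge0\}\ge1/e$, and satisfies $\mathsf P\{|Y|>x\}\le e^{1-x}$ (Lovász and Vempala (2007), Section 5). This gives uniform integrability, and $\mathsf P\{Y\ge\delta'\}\ge1/e-\delta'\ge1/5+\delta'$ for $\delta'=1/20$.

By Guédon and Milman (2011), $\mathsf P\{|R-1|\ge1/2\}\le C_0e^{-c_0\sqrt n}$ with absolute constants $C_0,c_0>0$. Lemma 4 applies. □

## B Proof of Theorem 4(b)

Fix $\varepsilon\in(0,1)$. We find arbitrarily large $n$ for which the long-run expected decrease of $\log_2|c|$ per phase is at most $6\varepsilon$.

*Progress of a step.* Put $W=-\langle c,V\rangle/|c|$ and $x=\sigma R$. The variable $W$ is independent of $R$, and $W^2/n$ is $\mathrm{Beta}(1/2,(n-1)/2)$-distributed. The relative decrease of Sphere is $y=\max\{0,2xW-x^2\}/n$. The decrease $\ell$ of $\log_2|c|$ satisfies
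$$\ell\le\frac{y}{2\ln2\,(1-y)}.$$
Since $y\le W^2\mathbf 1\{W>0\}/n$, for every $x$ and large $n$,
$$\mathsf E[\ell\mid x]\le\frac1{4\ln2\,(n-3)}\le\frac{0.4}n.$$

If $x\notin[1/L,L]$, then $y\le2(|W|+|W|^3)/(Ln)$. Both $\mathsf E[W^6]$ and $\mathsf E[(1-W^2/n)^{-2}]$ are bounded for large $n$. By Cauchy–Schwarz, we can fix $L\ge1$ so that $\mathsf E[\ell\mid x]\le\varepsilon/n$ for such $x$. Therefore
$$q(\sigma):=\mathsf P\{1/L\le\sigma R\le L\}\le\varepsilon\quad\Longrightarrow\quad\mathsf E[\ell]\le2\varepsilon/n. \tag{9}$$

*Where the rule settles.* The success probability is $p(\sigma)=\mathsf E[w(\sigma R)]$, where $w(x)=\mathsf P\{W\ge x/2\}$. It is continuous and non-increasing in $\sigma$, with limits $1/2$ and $0$. Since $W$ converges in law to a standard normal variable, there is $\kappa>0$ such that $\kappa\le w\le1/2-\kappa$ on $[1/(8L),8L]$ for all large $n$.

Set $\delta=\min\{\kappa\varepsilon/3,1/(9L)\}$. Because (Q) fails, there are arbitrarily large $n$ for which no $r_n$ satisfies its two inequalities with this $\delta$. Fix such an $n$.

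Write $z=\log_2\sigma$, and let $[z_-,z_+]$ be the interval on which $|p-1/5|\le\delta$. We claim that $q\le\varepsilon$ whenever $z\in[z_--3,z_++3]$.

Otherwise, there is $\sigma'$ with $|p(\sigma')-1/5|\le\delta$ such that $x'=\sigma'R$ lies in $[1/(8L),8L]$ with probability greater than $\varepsilon$. Using $w(\delta)\ge1/2-\delta$ and $w(1/\delta)\le4\delta^2\le\delta$, we get
$$\tfrac12\mathsf P\{x'<\delta\}-\delta+\kappa\varepsilon\ \le\ p(\sigma')\ \le\ \tfrac12\mathsf P\{x'\le1/\delta\}+\delta-\kappa\varepsilon.$$
Since $\kappa\varepsilon\ge3\delta$, the number $r_n=1/\sigma'$ satisfies both inequalities of (Q). This contradiction proves the claim.

*Counting phases.* Call a phase *left* if it starts at $z<z_--3$, *right* if it starts at $z>z_++2$, and *inner* otherwise. Let $\Delta$ be its total decrease of $\log_2|c|$. Always $\mathsf E[\Delta]\le0.4$, and the next phase starts at $z\pm1+\Delta$.

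In an inner phase, (9) applies until the accumulated decrease exceeds 1. The steps up to that time contribute at most $2\varepsilon$ in expectation. The decrease thus exceeds 1 with probability at most $2\varepsilon$. Hence $\mathsf E[\Delta]\le2\varepsilon+0.4\cdot2\varepsilon\le3\varepsilon$.

Let $\zeta=e^{-2\delta^2n}$, and define
$$\phi_-(z)=\max\{0,z_--2-z\},\qquad\phi_+(z)=\max\{0,z-z_+-1\}.$$

A phase starting at $z\ge z_--1$ ends with $\phi_-=0$. For a phase starting at $z<z_--1$, the event that $s$ is halved and $\Delta\le1$ has probability at most $\zeta$. Outside this event, $z$ does not decrease. So $\phi_-$ increases by at most $\zeta$ in expectation in any phase. In a left phase, doubling has probability at least $0.6-\zeta$, and the expected change of $\phi_-$ is at most $-0.6+2\zeta\le-1/2$.

A phase starting at $z\le z_+$ ends with $\phi_+\le\Delta$. A phase starting at $z>z_+$ doubles $s$ with probability at most $\zeta$. Thus the expected change of $\phi_+$ is at most $0.4$ in a left phase, at most $3\varepsilon+\zeta$ in an inner phase, and at most $-0.6+2\zeta\le-1/2$ in a right phase.

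Let $M_-$ and $M_+$ be the expected numbers of left and right phases among the first $M$ phases, and let $z_1$ be the initial value of $z$. Summing the expected changes gives
$$M_-\le2\phi_-(z_1)+2\zeta M,\qquad M_+\le2\phi_+(z_1)+(6\varepsilon+2\zeta)M+0.8M_-.$$
The expected total decrease of $\log_2|c|$ is at most $3\varepsilon M+0.4(M_-+M_+)$. This is at most $6\varepsilon M$ if $n$ was chosen large enough and $M$ is sufficiently large.

For large $t$, take $M=\lfloor t/(12\varepsilon)\rfloor$. Markov's inequality gives $\mathsf P\{T_t\le Mn\}\le1/2$, so $\mathsf E[T_t]\ge Mn/2$. Since $\varepsilon$ was arbitrary, the theorem follows. □

## C Proof of Theorem 5(b)

Assume that $K$ is a positive integer, and put $\kappa=2^K$. During the first $Kn$ steps, $s_1/\kappa\le s\le\kappa s_1$ and $|c|\le1$.

Symmetry and exchangeability give $\mathsf E[\langle v,V\rangle^2]\le|v|^2$. By (2), the displacement satisfies
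$$|u|\le2|\langle c,V\rangle|/\sqrt n,\qquad\mathsf E[|u|^2]\le4/n. \tag{10}$$

We find a unit vector $a$ for which $\mathsf E|\langle a,u\rangle|\le1/(4Kn)$ in each of these steps. This suffices by Markov's inequality, since $|c|\le1/2$ implies $\langle a,c\rangle\le1/2$.

Let $\xi$ have law $\nu$, and let $A\ge2$ be a large constant depending on $K$. For large $n$, define $b$ by
$$n\,\mathsf E[\min\{1,\xi^2/b^2\}]=A.$$
Then $b\to\infty$, and infinite variance gives $b^2/n=\mathsf E[\min\{b^2,\xi^2\}]/A\to\infty$. Also, $\mathsf P\{|\xi|>b\}\le A/n$. The sum $\sum_i\min\{1,X_i^2/b^2\}$ has mean $A$ and variance at most $A$, so Chebyshev's inequality gives $\mathsf P\{|X|\le b\}\le4/A$.

*Case 1: $s_1b\sqrt n\ge A\kappa$.* A success with $|X|>b$ requires $|\langle c,V\rangle|\ge A/2$. The success probability is therefore at most $4/A+4/A^2\le8/A$.

Take $a=(1,\dots,1)/\sqrt n$. Given the absolute values of the coordinates, $\langle a,V\rangle$ is a sum with independent fair signs and variance at most 1. Hence $\mathsf E[\langle a,V\rangle^4]\le3$. By (2) and Hölder's inequality,
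$$\mathsf E|\langle a,u\rangle|\le\frac2n\,\mathsf E\bigl[|\langle c,V\rangle|\,|\langle a,V\rangle|;\ \text{success}\bigr]\le\frac2n\Bigl(\frac{24}A\Bigr)^{1/4}.$$
Fix $A$ so that this is at most $1/(4Kn)$.

*Case 2: $s_1b\sqrt n<A\kappa$.* Fix an integer $L\ge4K\kappa(3A+4)$. For $0\le j<L^2$, put $x_j=1/(s_1L^{2j})$. The intervals $(x_j/L,x_jL]$ are disjoint, and they lie above $b$ for large $n$. Thus one of the numbers $x=x_j$ satisfies
$$\mathsf P\{x/L<|\xi|\le xL\}\le A/(nL^2).$$
Put $k=L^{4j}$, so that $s_1x=k^{-1/2}$. For large $n$ we have $k\le n$. Let $a$ have $k$ coordinates equal to $k^{-1/2}$ and all others zero.

For every fixed $y>0$, Cauchy–Schwarz gives
$$\mathsf E[|\xi|;\,|\xi|\le b]\le y+\sqrt{\mathsf P\{|\xi|>y\}}\;b\sqrt{A/n}.$$
The left side is therefore $o(b/\sqrt n)$. By the assumption of this case, it is $o(x/n)$, uniformly in $s_1$. Splitting at $b$ and at $x/L$, we obtain for large $n$
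$$\mathsf E[|\xi|;\,|\xi|\le xL]\le o(x/n)+\frac xL\cdot\frac An+xL\cdot\frac A{nL^2}\le\frac{3Ax}{Ln}.$$

Coordinates with $|X_i|\le xL$ thus contribute at most $\sqrt k\,\kappa s_1\cdot3Ax/(Ln)=3A\kappa/(Ln)$ to $\mathsf E|\langle a,u\rangle|$.

In a successful step, every other coordinate has $|u_i|\ge L/(\kappa\sqrt k)$, and hence $k^{-1/2}|u_i|\le\kappa u_i^2/L$. By (10), these coordinates contribute at most $4\kappa/(Ln)$. The total is at most $\kappa(3A+4)/(Ln)\le1/(4Kn)$. □

## D Proof of Theorem 6(b)

By rescaling, assume that $\nu$ has variance 1. Choose a unit vector $v$ in some fixed dimension with $\mathsf P\{\langle v,X\rangle>0\}<1/5$. Since $\langle v,X\rangle$ has no atoms, there is $\delta>0$ with
$$\mathsf P\{\langle v,X\rangle\ge-\delta\}\le1/5-\delta.$$
In higher dimensions, extend $v$ by zeros. Put $a=-v$ and $r=\delta^{3/2}/2<1/2$.

A success requires $\langle v,X\rangle\ge\langle c-a,X\rangle$. While $|c-a|\le r$, Chebyshev's inequality bounds its probability by
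$$1/5-\delta+r^2/\delta^2\le1/5-\delta/2.$$

Freeze the process, by setting $s=0$, as soon as $|c-a|>r$. In the frozen process, each phase doubles $s$ with conditional probability at most $e^{-\delta^2n/2}$. For large $n$, this gives
$$\mathsf E[s_{i+1}]\le\tfrac34\mathsf E[s_i],\qquad\mathsf E[s_{i+1}^2]\le\tfrac12\mathsf E[s_i^2].$$

Given the past, a displacement satisfies $|\mathsf E[u]|\le s$ and $\mathsf E[|u|^2]\le ns^2$. Decompose $c-a$ into the sum of these conditional means and a martingale. Over the entire run, the conditional means have expected total length at most $4ns_1$. The martingale has second moment at most $2n^2s_1^2$. Doob's inequality now yields
$$\mathsf E\Bigl[\sup_k|c_k-a|\Bigr]\le4ns_1+2\sqrt2\,ns_1\le7ns_1.$$

Set $\theta_0=r/14$. If $s_1\le\theta_0/n$, then with probability at least $1/2$ the process is never frozen. On that event it coincides with the original run, and $|c|\ge1-r>1/2$ forever. □
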